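# The price of self-improvement in imperfect-information games: Bounded for replies, logarithmic for earlier play

Claude

*Autonomous unpublished manuscript*

**Libratus repairs its blueprint strategy by adding the off-tree actions that its opponents use. How much must such an AI lose, in total, to an opponent who chooses what to reveal and when? We study two-player zero-sum games with payoffs in [0, 1]. The AI can examine a public off-tree action only after it is played, and computes exactly with what it has seen. Suppose first that the states with off-tree actions are not nested and that the AI's earlier play is fixed. Over a long match, the optimal worst-case total loss relative to the best replies is then between n/e − 1 and n/e, where n counts the opponent's information sets at those states. To attain the value of the whole game, the AI must also revise its earlier play. We give an algorithm that loses O(N log NT) over T hands, where N counts both players' information sets at those states. This is optimal for ln²T ≤ N ≤ √T. If the game's value is unknown, no bound independent of T exists even for N = 21.**

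An AI for a large imperfect-information game cannot prepare for every action of its opponent. It solves an abstraction containing a few actions and deals with the others, the off-tree actions, as they arise. Libratus (*1*) has two tools for this. Subgame solving computes a reply in real time, guided by estimates of what each of the opponent's private holdings is worth. A self-improver adds some of the observed actions to the abstraction overnight.

The guarantees for subgame solving concern a single hand. If the estimates are accurate to within Δ, Estimated-Maxmargin gives up at most 2Δ per hand (*1*–*3*), hence at most 2ΔT over T hands. Self-improvement should do better, because an opponent who exploits a weakness also reveals it. However, the opponent decides which weaknesses to reveal, and each repair can create new ones.

In this paper we determine the total cost of this process. It depends on how far back the repairs must reach. If only the AI's replies at non-nested states are revised, 2ΔT can be replaced by 2Δn/e, and the constant 1/e is optimal. If the AI must also revise an earlier decision, the worst-case cost grows logarithmically with the length of the match. Our algorithms do not need the game's value or the opponent's cards, and private information may be arbitrarily correlated.

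Šustr et al. (*4*) also evaluate online solvers by their total loss. Their bound counts all of the AI's information sets and assumes that its play is consistent with an equilibrium of the full game. General no-regret methods (*5*) give bounds of order √T. Double oracle methods (*6*) grow a restricted game as a self-improver does, but they are supplied with best responses, which an opponent need not provide.

Our first algorithm combines the exponential perturbations of Kalai and Vempala (*7*) with the Steiner-point argument for chasing convex bodies (*8*, *9*). For a fixed objective on shrinking feasible sets, Sarkar and Chakrabartty (*10*) show that total movement must grow with the horizon. We avoid that obstacle because revisions made between hands are free. Our second algorithm uses centroids, as in low-regret cutting-plane methods (*11*). In that setting the logarithm has recently been removed (*12*). Our lower bounds show that it cannot be removed here.

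## Self-improvement as a repeated game

The opponent is Player 1 (P1) and the AI is Player 2 (P2). They repeatedly play a finite zero-sum game with perfect recall, in which P1's payoff lies in [0, 1]. Certain public states where P1 acts are *open*. At an open state P1's action is public, and P2 initially knows only some of the available actions. When P1 plays another one, P2 learns the subgame that follows it, apart from any off-tree actions deeper inside. This models an AI that can afford to examine only the branches that are played.

P1 knows the game and P2's algorithm, and may adapt. The *total loss* relative to a benchmark V is P1's expected winnings over T hands minus TV.

Patching can do harm even at the first decision of the game. In a variant of Coin Toss (*1*), P1 holds Heads or Tails with equal probability, and we list payoffs in that order. Sell pays her (1, 0). After Play, P2 chooses between Left, paying (1, 0), and Right, paying (0, 1 − ε). An off-tree action Play′ is a copy of Play. Answering both with Left is optimal and holds P1 to 1/2.

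Libratus's Type 2 self-improver solves a game containing the new action and a default sibling, and keeps the reply to the new action. With Play as the default, the unique solution is Right. P1 then earns 1 − ε/2 by choosing Sell with Heads and Play′ with Tails. Thus one exactly computed patch raises exploitability from 0 to almost 1/2.

## Perturbed self-improvement: Revising the replies

We first assume that no open state follows another, and that P2 plays its blueprint outside the subgames that follow open states. Let σ\* be the least exploitable strategy of this form. If the only open state is the game's first decision, σ\* is an equilibrium strategy.

Let P1 have n information sets (infosets) at the open states, and let a vector $v$ assign her a value at each. Write $G(v)$ for her best-response value in the whole game when reaching infoset $I$ pays her $v(I)$. Call $v$ *enforceable* if every action seen so far has a reply that holds her to $v$. On hand $t$, perturbed self-improvement proceeds as follows.

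(i) For each $I$, let $\theta_I$ be an independent exponential random variable of mean 1, minus 1.

(ii) Among enforceable vectors within Δ of the initial estimates, minimize $tG(v)+\theta\cdot v$. Let $w_t$ be the expectation of the minimizer.

(iii) Answer P1's action, whether on-tree or off-tree, by Estimated-Maxmargin with alternative payoffs $w_t$. Add the action to the abstraction.

At the first decision of a game, step (ii) solves the abstraction with noise added to the expected number of times each holding has been dealt. (Vanishing deterministic perturbations of a similar program are used in (*13*) to refine equilibria.) The expectation is not essential: a variant with the same guarantee solves one linear program per hand.

**Theorem 1.** *Suppose that no open state follows another and that P2 plays its blueprint outside the subgames following them. Suppose that at each of P1's n infosets in open states, P2's estimate of her best-response value against σ\* is off by at most Δ. Then for every T and every opponent, perturbed self-improvement has total loss at most 2Δn/e relative to the worst-case value of σ\*.*

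Estimating every value as 1/2 gives Δ = 1/2, so the bound n/e needs no prior information about the values. The number of off-tree actions and the sizes of the subgames do not appear.

**Theorem 2.** *Let n ≥ 3 and 0 < Δ ≤ 1/2, and let T be large enough in terms of n. Every algorithm has total loss at least 2Δ(n/e − 1) in some game satisfying the assumptions of Theorem 1. This holds even if it is told the game's value and is shown all cards after each hand.*

Libratus's self-improver ignored its opponents' cards. In the worst case of this setting, that choice costs at most 2Δ over the whole match. Leaving old replies unchanged is much more costly. The game used for Theorem 2 shows that an algorithm that only appends branches can lose 1/4 on every hand.

## Revising earlier play

We now allow open states to be nested, and take the value of the whole game as the benchmark. A new action may show that P2 should not have arrived at a state with its current distribution of holdings. No reply can correct that mistake.

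Our second algorithm therefore keeps track of both P1's values and P2's probabilities of arriving at each state where a weakness has been found. It weights each feasible choice of these numbers exponentially by its guarantee, and plays the weighted average. A new action that cannot be answered at no extra cost then eliminates a constant fraction of the weight.

**Theorem 3.** *Let the two players have N ≥ 2 infosets in total at the open states, which may be nested. There is an algorithm whose total loss relative to the value of the game is at most 4N ln(2NT), for every T and every opponent.*

## Limits of self-improvement

The logarithm is unavoidable. In the games used for the next two theorems, holdings are independent, cards are shown after each hand, and no open state follows another. The departure from Theorem 1 is that P2 makes one binary decision before the open states and must get it right. Loss is measured relative to the value of the game, and the game may depend on T.

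**Theorem 4.** *There is a constant c > 0 such that, for all large T and ln²T ≤ N ≤ √T, every algorithm has total loss at least cN ln T in some game with at most N infosets at open states. This holds even if the algorithm is told the game's value.*

**Theorem 5.** *For every η > 0 there is a constant N such that, for all large T, every algorithm that is not told the game's value has total loss at least $(\ln T)^{1-\eta}$ in some game with at most N infosets at open states. For N = 21 the worst-case loss is already $\Omega((\ln T/\ln\ln T)^{1/3})$.*

Both proofs rest on the same observation. A flaw in a line that P2 takes with probability ρ costs about ρ per hand, but it takes about 1/ρ hands to be revealed. A flaw in a rare line therefore costs as much as one in a common line. P1 can force P2 to try new ranges in ever rarer lines, and T hands leave room for about log T scales.

## Conclusions

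When open states are not nested and earlier play is fixed, a per-hand error in subgame solving can be turned into a one-time cost, which we have determined to within 2Δ. Revising earlier play raises the worst-case cost to a logarithm of the match length.

These results are theoretical. We have not analyzed the running time of the second algorithm. The lower bounds concern general games with unexamined branches, and do not rule out better methods that use the structure of bet sizes in poker.

## References and notes

1. N. Brown, T. Sandholm, Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. *Science*, 10.1126/science.aao1733 (2017).
2. N. Brown, T. Sandholm, Safe and nested subgame solving for imperfect-information games. arXiv:1705.02955 (2017).
3. M. Moravčík, M. Schmid, K. Ha, M. Hladík, S. Gaukrodger, Refining subgames in large imperfect information games, in *AAAI* (2016).
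4. M. Šustr et al., Sound algorithms in imperfect information games. arXiv:2006.08740 (2020).
5. M. Zinkevich, M. Johanson, M. Bowling, C. Piccione, Regret minimization in games with incomplete information, in *NIPS* (2007).
6. H. B. McMahan, G. Gordon, A. Blum, Planning in the presence of cost functions controlled by an adversary, in *ICML* (2003).
7. A. Kalai, S. Vempala, Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* **71**, 291–307 (2005).
8. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally. arXiv:1811.00999 (2018).
9. M. Sellke, Chasing convex bodies optimally. arXiv:1905.11968 (2019).
10. D. Sarkar, A. Chakrabartty, Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074 (2026). They credit the model to Krishna et al. Their lower bound, like our Theorem 5, uses an adversary that may stop or continue after each stage.
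11. S. Gollapudi et al., Contextual recommendations and low-regret cutting-plane algorithms, in *NeurIPS* (2021).
12. Y. Cai et al., Efficient online inverse optimization with O(d) regret. arXiv:2609.13440 (2026). They credit the first O(d) bound for inverse optimization to Dewasurendra.
13. O. Kubíček, V. Lisý, T. Sandholm, Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131 (2026).
14. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **30**, 307–358 (2007).
15. D. Koller, N. Megiddo, B. von Stengel, Efficient computation of equilibria for extensive two-person games. *Games Econ. Behav.* **14**, 247–259 (1996).

# Supplementary material

## Notation and background

As in (*1*), every node lies in one infoset of each player, and a subgame is a set of nodes closed under descendants and under both players' infosets. An open state $s$ is a set of P1 nodes with a common action set, none an ancestor of another, that is a union of infosets of each player. For every action $a$, the nodes following $a$ from $s$ form a subgame $S(s,a)$. Open states are disjoint, and each has at least one on-tree action.

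The abstraction $\Gamma_t$ is the game in which P1 is restricted, at open states, to the on-tree actions and those played in hands $1,\dots,t$.

We use Grünbaum's inequality in the following form (*14*): *under a log-concave probability density on $\mathbb R^d$, every closed halfspace containing the mean has probability at least $1/e$.*

In the lower bounds the game is drawn at random, and a bound on the average loss implies the same bound for some game. Both players see all cards and actions after each hand. By Kuhn's theorem we may regard P2's algorithm as a behavioral strategy in the match. P1 can therefore compute P2's action probabilities for the coming hand from the history.

## Proof of Theorem 1

Discard infosets that P1 cannot reach against the blueprint. For $I\subseteq s$ and a P2 strategy $\sigma$ in $S(s,a)$, let $b(I,a,\sigma)$ be P1's best-response value, conditional on reaching $I$ and playing $a$. It is convex in the realization plan of $\sigma$. Hence
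$$K_{s,a}=\{v:\text{ some }\sigma\text{ has }b(I,a,\sigma)\le v(I)\text{ for all }I\subseteq s\}$$
is closed and convex.

Let $B$ be the box of vectors within Δ of the estimates in every coordinate. Let $B_t$ be its intersection with the sets $K_{s,a}$ for all actions in $\Gamma_t$. The vector $v^*$ of best-response values against σ\* lies in every $B_t$, and the benchmark is $V=G(v^*)$. The function $G$ is a maximum of affine functions, so it is convex. Define
$$\Phi_t(\tau,\theta)=\min_{v\in B_t}\,[\tau G(v)+\theta\cdot v],\qquad \Psi_t(\tau)=\mathbb E_\theta\,\Phi_t(\tau,\theta).$$
As a function of θ, $\Phi_t$ is concave and Lipschitz. For almost every θ the minimizer is unique and equals $\nabla_\theta\Phi_t$. Thus $w_t=\mathbb E\,\nabla_\theta\Phi_{t-1}(t,\theta)$.

**The cost of the alternative payoffs.** If $v$ attains $\Phi_{t-1}(t,\theta)$, then $\Phi_{t-1}(t-1,\theta)\le\Phi_{t-1}(t,\theta)-G(v)$. Jensen's inequality gives
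$$G(w_t)\le\Psi_{t-1}(t)-\Psi_{t-1}(t-1).\tag{S1}$$

**The cost of a new action.** Let $u_t=\mathbb E\,\nabla_\theta\Phi_t(t,\theta)$, which lies in $B_t$. Put $D(\theta)=\Phi_t(t,\theta)-\Phi_{t-1}(t,\theta)$. Since $B_t\subseteq B_{t-1}$, we have $D\ge0$. Integrating by parts in one coordinate,
$$\int_{-1}^{\infty}\partial_I D\;e^{-\theta_I-1}\,d\theta_I=\int_{-1}^{\infty}D\,e^{-\theta_I-1}\,d\theta_I-D\big|_{\theta_I=-1}.$$
Dropping the last term and averaging over the other coordinates gives, for every $I$,
$$u_t(I)-w_t(I)\le J_t,\qquad\text{where }J_t=\Psi_t(t)-\Psi_{t-1}(t)\ge0.\tag{S2}$$

Suppose P1 plays $a$ at $s$ in hand $t$. Estimated-Maxmargin chooses σ to minimize $\max_{I\subseteq s}[b(I,a,\sigma)-w_t(I)]$. Because $u_t\in K_{s,a}$, this minimum is at most $J_t$. If reaching $I$ paid exactly $w_t(I)$, P1 could earn at most $G(w_t)$. Given the earlier hands, her expected payoff is therefore at most $G(w_t)+\mathbb E J_t$.

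**Summing over hands.** For every sequence of actions, (S1) and the definition of $J_t$ give
$$\sum_{t=1}^T\big(G(w_t)+J_t\big)\le\Psi_T(T)-\Psi_0(0).$$
We have $\mathbb E\theta_I=0$ and $\mathbb E|\theta_I|=2/e$. Substituting $v^*$ shows that $\Psi_T(T)\le TV$. Also $\Psi_0(0)\ge\mathbb E\min_{v\in B}\theta\cdot v=-2\Delta n/e$. ∎

For the variant with one linear program, P2 draws a fresh θ after seeing the action. It finds the minimizer $v$ for $\Phi_t(t,\theta)$ and plays a reply that holds P1 to $v$. Her expected value at $I$ is at most $u_t(I)$, so the same proof applies.

## Proof of Theorem 2

We take Δ = 1/2 and all estimates equal to 1/2. Multiplying payoffs and estimates by 2Δ gives the general case. Let $k$ be the integer nearest to $n/e$.

P1 receives one of $n$ equally likely holdings. Her on-tree action is Play, after which P2 names a set $U$ of $k$ holdings. P1 wins 0 if her holding is named and 1 otherwise. A uniformly random set of $n-k$ holdings is *strong*. For each strong $h$ there is an off-tree action $a_h$, which pays 1 if P1 holds $h$ and 0 otherwise. The value is $1-k/n$, because Play guarantees this amount and P2 can name the holdings that are not strong.

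P1 reveals the strong holdings in uniformly random order, one per phase. With an already revealed holding $h$ she plays $a_h$. With the current target $h$ she plays $a_h$ with probability ε, which ends the phase. In all other cases she chooses Play. If $U$ contains $j$ revealed holdings, her expected gain over the value in that hand is
$$\big(j+\varepsilon\,\mathbf 1[\text{target}\in U]\big)/n\ \ge\ 0.$$

Consider a phase that begins with $r$ holdings unrevealed. The target is uniform among these. Generate the cards and P2's choices as they would be if the phase never ended. This sequence is independent of the target. Let $C_t(h)$ count the deals of $h$ in its first $t$ hands. With target $h$, the phase survives those hands with probability $(1-\varepsilon)^{C_t(h)}$.

We have $j+\varepsilon(k-j)/r\ge\varepsilon k/r$. The variances of the counts sum to at most $t$, so $\mathbb E\max_hC_t(h)\le t/n+\sqrt t$. By Jensen's inequality, the first $P$ hands of the phase contribute at least
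$$\frac kr\cdot\frac\varepsilon n\sum_{t=0}^{P-1}(1-\varepsilon)^{t/n+\sqrt t}.$$
This tends to $k/r$ as $P\to\infty$ and then $\varepsilon\to0$. Phase lengths do not depend on P2. For large $T$, all phases therefore begin at least $P$ hands before the end with probability close to 1, uniformly over algorithms.

The loss is thus at least $\sum_{r=k+1}^nk/r-o(1)$. Write $y=n/e\ge1$. The trapezoid rule and $\ln(k/y)\le k/y-1$ give
$$\sum_{r=k+1}^n\frac kr\ \ge\ k\ln\frac nk-\frac12\ \ge\ y-\frac{(k-y)^2}{y}-\frac12\ \ge\ \frac ne-\frac34.\qquad∎$$

For the remark on appending branches, take $n=2$ and $k=1$. A fixed reply to Play names some holding with probability at least 1/2. If that holding is strong, P1 gains at least 1/4 per hand.

## Proof of Theorem 3

**Certificates.** We use the sequence form (*15*). Let $x$ be a realization plan of P2, and let $x(J)$ be P2's own probability of reaching its infoset $J$. For a P1 decision $(I,a)$, let $\mathrm{Succ}(I,a)$ be the set of infosets where she may act next. Let $c_{I,a}(x)$ be the sum of the payoffs at terminal nodes whose last P1 decision is $(I,a)$, weighted by chance and by $x$. Use the same notation with ∅ for the start of the game.

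A *certificate* for an abstraction is a pair $(x,w)$ satisfying
$$w(I)\ge c_{I,a}(x)+\sum_{I'\in\mathrm{Succ}(I,a)}w(I')\tag{S3}$$
for all P1 decisions in it. Its *bound* is $c_\emptyset(x)+\sum_{I\in\mathrm{Succ}(\emptyset)}w(I)$. By backward induction, $w\ge0$ and P1 cannot earn more than the bound against $x$. For each $x$ there is a least solution $w^x$. Its entries are at most 1, and its bound is P1's best-response value.

P2 begins hand $t$ with a certificate for $\Gamma_{t-1}$ and follows its plan. When P1 plays a new action $a$ at $s$, P2 tries to extend the certificate to this action and the on-tree part of $S(s,a)$, keeping all existing entries. This is a linear feasibility problem. It depends on the certificate only through the numbers $w(I)$ and $x(J)$ for infosets in $s$.

If the problem is infeasible, the hand is a *failure* at $s$. P2 then finishes the hand arbitrarily, and $s$ is *tracked* from then on.

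Extensions for different actions use disjoint new variables. Together they form a certificate for the game in which every failing action ends the hand with payoff 0. Therefore
$$\mathbb E[\text{P1's payoff}]\le\text{bound}+\Pr[\text{failure}].\tag{S4}$$

**The algorithm.** The *summary* of a certificate lists $w(I)$ for the $d_1$ P1 infosets at tracked states. It also lists $d_2$ of the numbers $x(J)$ at those states, forming a maximal affinely independent family of functions of $x$. This family is enlarged when a new state is tracked. Its affine relations do not change as the abstraction grows, because plans can be both extended and restricted. The summary has $d=d_1+d_2\le N$ coordinates and determines every $w(I)$ and $x(J)$ at tracked states.

Let $Q_t$ be the polytope of summaries in $[0,2]^d$ of certificates for $\Gamma_t$. Let $f_t(z)$ be the least bound of a certificate with summary $z$, a convex function of $z$. Put $\kappa=-\ln(1-1/e)$.

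In hand $t$, P2 computes the mean $z_t$ of the density $\mu_t\propto e^{-\kappa tf_{t-1}}$ on $Q_{t-1}$. It uses a certificate with summary $z_t$ and bound $f_{t-1}(z_t)$. When $d=0$, integrals over $Q_t$ mean evaluation at its single point.

**Volume.** We claim that for $d\ge1$,
$$\mathrm{vol}\{z\in Q_t:f_t(z)\le2\}\ge d^{-d}.\tag{S5}$$
In particular, $\mu_t$ is well defined.

The plans project onto a full-dimensional polytope in $\mathbb R^{d_2}$ with 0/1 vertices, whose volume is at least $1/d_2!$. Fix a plan $x$. Choose $\xi_I\in[0,1/d]$ for each tracked P1 infoset and set
$$w(I)=w^x(I)+\sum_{\text{tracked }I'\succeq I}\xi_{I'}$$
at every P1 decision infoset, where the sum is over $I$ and its descendants. These infosets form a forest, so (S3) holds. All entries and the bound are at most 2. The map from ξ to the tracked values is triangular with unit diagonal, so its image has volume $d^{-d_1}$. Fubini's theorem gives (S5).

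**Potential.** Let $Z_t(\tau)=2^{-d}\int_{Q_t}e^{-\tau f_t}$, where $d$ is the dimension after hand $t$. Then $Z_0(0)=1$. By Jensen's inequality,
$$\frac{Z_{t-1}(\kappa(t-1))}{Z_{t-1}(\kappa t)}=\mathbb E_{\mu_t}e^{\kappa f_{t-1}}\ge e^{\kappa f_{t-1}(z_t)}.$$

A certificate for $\Gamma_t$ restricts to one for $\Gamma_{t-1}$ with the same bound, and new coordinates range within $[0,2]$. Hence $Z_t(\tau)\le Z_{t-1}(\tau)$.

Let $F_t=1$ if hand $t$ is a failure at a state that was already tracked, and $F_t=0$ otherwise. If $F_t=1$, no coordinates are added and $z_t\notin Q_t$. Some closed halfspace containing $z_t$ is then disjoint from $Q_t$. Grünbaum's inequality and $f_t\ge f_{t-1}$ give $Z_t(\kappa t)\le e^{-\kappa}Z_{t-1}(\kappa t)$. Multiplying over all hands,
$$\kappa\sum_{t=1}^T\big(f_{t-1}(z_t)+F_t\big)\le-\ln Z_T(\kappa T).$$

Let $V$ be the value of the full game. Since $\Gamma_T$ restricts only P1, some $z^*\in Q_T$ has $f_T(z^*)\le V$. Shrink the set in (S5) toward $z^*$ by the factor $1/T$. On the resulting set $f_T\le V+2/T$, so
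$$Z_T(\kappa T)\ge e^{-\kappa(TV+2)}(2NT)^{-N}.$$
This also holds if $d=0$.

There are at most $N/2$ open states, and hence at most $N/2$ failures at untracked states. By (S4), the total loss is at most
$$2+\frac N2+\frac N\kappa\ln(2NT)\le4N\ln(2NT),$$
using $1/\kappa<2.2$ and $N\ge2$. ∎

The proof counts only states that become tracked. Thus $N$ may be replaced by any bound on the number of infosets at the states where P1 actually leaves the abstraction.

## The games for Theorems 4 and 5

**Patterns.** Let $0<\delta\le1/4$. Suppose $y^1,\dots,y^M\in[-1,1]^d$ satisfy $y^j\cdot y^j=\nu d$ and $y^i\cdot y^j\le(\nu-2\delta)d$ for $i\ne j$. Define vectors with $m=2d$ coordinates, indexed by $(q,\pm)$:
$$c^j_{q,\pm}=\frac{1\pm y^j_q}{2},\qquad \varphi^j_{q,\pm}=\frac{\pm y^j_q-\nu+2\delta}{2}.$$
The *pattern* $c^j$ lies in $[0,1]^m$ and has mean 1/2, and $\varphi^j\in[-1,1]^m$. The average of $\varphi^j$ with weights $c^i$ is $(y^i\cdot y^j/d-\nu+2\delta)/2$. This equals δ if $i=j$ and is at most 0 otherwise.

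**The deal.** There are $k$ *pots*. P1's holding is uniform on $\{1,\dots,L\}\times\{0,1\}$, and we call its first component her *pair*. Independently, P2 receives a blank with probability 1/2, and otherwise a uniform holding $(s,i)\in\{1,\dots,k\}\times\{1,\dots,m\}$.

With $(s,i)$, P2 either publicly enters pot $s$ or stays out. With the blank it stays out. The open states are the $k$ pots and the state in which P2 stayed out. They contain $2L(k+1)+2km+1$ infosets.

Let $r_{s,i}$ be P2's probability of entering with $(s,i)$. Write
$$\langle f,r_s\rangle=\frac1{2km}\sum_if_i\,r_{s,i},\qquad\rho(r_s)=\langle1,r_s\rangle,\qquad X_j(r_s)=\langle\varphi^j-\tfrac34\delta,\,r_s\rangle .$$
Here $\rho(r_s)$ is the probability that pot $s$ is entered, and $|X_j(r_s)|\le2\rho(r_s)$. If $r_s$ is a multiple of $c^j$, then $X_j(r_s)=\delta\rho(r_s)/4$. Such multiples realize every entry probability up to $1/(4k)$.

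**Inside a pot.** The on-tree action is Call, after which P2 chooses $b\in\{0,1\}^L$. Holding $(l,x)$, P1 receives $\delta/2$ if $b_l=x$ and $-\delta/2$ otherwise. Always calling earns 0.

The game has hidden independent fair bits $\beta_{j,s,l}$. The off-tree action Strike$(j,s,l)$ in pot $s$ pays $\varphi^j_i-\delta/2$ if P1 holds $(l,\beta_{j,s,l})$ and P2 holds $(s,i)$. With any other P1 holding it pays $-\delta/2$.

**After P2 stays out.** The on-tree action Pass pays 0. The off-tree actions are *tests*. Given $f_s\in[-2,2]^m$ for each pot and $|C|\le1/2$, a test pays $f_{s,i}$ against $(s,i)$ and $2(C-\sum_s\langle f_s,1\rangle)$ against the blank. Its contribution to P1's expected payoff is
$$C-\sum_s\langle f_s,r_s\rangle,$$
and we specify tests by this quantity. All payoffs lie in $[-3,3]$. Rescaling them to $[0,1]$ divides losses by 6.

**Traps.** P1 *sets trap* $(j,s)$ in a hand as follows. If pot $s$ is entered and her pair $l$ is not yet *spent* for this trap, she plays Strike$(j,s,l)$ when holding $(l,\beta_{j,s,l})$ and calls otherwise. In either case the pair becomes spent. In all other situations she calls or passes.

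**Lemma S1.** *(a) If P2 enters pot $s$ with a multiple of $c^j$ and answers Call with $b_l=\beta_{j,s,l}$, then P1 earns at most 0 in that pot.*

*(b) Suppose P1 has so far used the hidden bits only in traps. If $X_j(r_s)\ge0$, setting trap $(j,s)$ earns at least δ/8 times the probability that a pair is spent.*

*Proof.* (a) Conditional on entry, holding $(l,\beta_{j,s,l})$ earns at most $\delta/2$ with any action. The other holding of the pair earns at most $-\delta/2$.

(b) Spent pairs earn 0. For an unspent pair $l$, the bit $\beta_{j,s,l}$ is independent of the history, and hence of P2's reply to Call. Given entry with this pair, P1 calls with probability 1/2 and then earns 0 on average. Otherwise she strikes and earns at least $3\delta/4-\delta/2=\delta/4$. ∎

## Proof of Theorem 4

Let $M\ge2$, $\delta=1/4$, and $d=\lceil16\ln M\rceil$. By Hoeffding's inequality, two random vectors in $\{-1,1\}^d$ have inner product above $d/2$ with probability at most $e^{-d/8}\le M^{-2}$. Hence $M$ patterns exist with $\nu=1$.

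Take $k=2M$ and $\rho_j=(\delta/32)^{j-1}/(4k)$. Draw distinct pots $s_1,\dots,s_M$ uniformly at random. The game contains all strikes. For each $j$ and each set $A$ of pots that contains $s_j$ but none of $s_1,\dots,s_{j-1}$, it contains the test
$$\frac{\delta\rho_j}8-\sum_{s\in A}X_j(r_s).\tag{S6}$$

**The value is 0.** P1 earns 0 by calling and passing. Let P2 enter each $s_j$ with pattern $c^j$ and probability $\rho_j$, enter no other pot, and reply as in Lemma S1(a). The sum in (S6) is then at least
$$\delta\rho_j/4-2\sum_{i>j}\rho_i\ \ge\ \delta\rho_j/4-4\rho_{j+1}=\delta\rho_j/8.$$
No test is profitable, so P1 earns at most 0.

**P1's strategy.** She proceeds in stages $j=1,\dots,M$. At the start of stage $j$, let $A$ contain all pots other than $s_1,\dots,s_{j-1}$. In each hand she computes $r$.

- If (S6) is at least $\delta\rho_j/16$, she uses that test and calls in every pot.
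- Otherwise some $s\in A$ has $X_j(r_s)>\delta\rho_j/(16k)$, and hence $\rho(r_s)>\delta\rho_j/(32k)$. She sets trap $(j,s)$ for the first such $s$.

A trap is *exhausted* once $\lceil L/2\rceil$ of its pairs are spent. P1 then removes $s$ from $A$ if $s\ne s_j$, and ends the stage if $s=s_j$. After stage $M$ she calls and passes.

**Her winnings.** Let $p$ be the probability that all stages finish within $T$ hands. At least half the pairs of an active trap are unspent. By Lemma S1(b), every hand before the finish therefore earns at least $g=\delta^2\rho_M/(512k)$. The loss is at least $gT(1-p)$.

Given the history and the current $j$ and $A$, the pot $s_j$ is uniform on $A$. Define
$$Y=\frac{|A|+1}2+\sum_{i=j+1}^M\frac{k-i+2}2,$$
with $Y=0$ after the finish. Each exhaustion lowers $Y$ by 1 in expectation. Moreover $Y$ never increases, and it starts at some $Y_0\ge M^2/2$. The expected number of exhaustions is thus $Y_0-\mathbb EY_T\ge pM^2/2$. By Lemma S1(b), the loss is also at least $\delta LM^2p/32$.

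If $T\ge8LM^4\,128^M$, then $gT\ge\delta LM^2/32$. The two bounds together give a loss of at least $\delta LM^2/64$.

Finally, choose $M=\lfloor(\ln T)/12\rfloor$ and $L=\lfloor N/(11M)\rfloor$. For large $T$, the assumption $N\ge\ln^2T$ gives $L\ge m$, so there are at most $11ML\le N$ infosets at open states. Since $L\le\sqrt T$ and $128^M\le T^{0.41}$, the condition on $T$ holds. The loss is $\Omega(LM^2)=\Omega(N\ln T)$. ∎

## Proof of Theorem 5

Fix $d\ge4$ and take $k=L=1$, so that $N=4d+5$. The unit sphere in $\mathbb R^d$ contains $M$ points at mutual distance $\Omega(M^{-1/(d-1)})$. These give patterns with $\nu=1/d$ and $\delta=\Theta(M^{-2/(d-1)})$, with constants depending on $d$.

Modify the game so that P1 pays P2 a bonus $\gamma=\delta/32$ whenever P2 enters. Put $\rho_j=\frac14(\delta/(16M))^{j-1}$. For $1\le J\le M$, *game $J$* contains the strikes with index $j\le J$ and, for each $j\le J$, the test
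$$W_j(r)=\delta\rho(r)-\langle\varphi^j,r\rangle-2\rho_{j+1}.$$

Let P2 enter with pattern $c^J$ and probability $\rho_J$. Then $W_J\le0$, and $W_j\le2\rho_J-2\rho_{j+1}\le0$ for $j<J$. By Lemma S1(a), game $J$ has value at most $-\gamma\rho_J$.

**P1's strategy.** In stage $j$ she computes $r$. If $X_j(r)\ge0$, she sets trap $(j,1)$, and the stage ends when its only pair is spent. After the bonus, this earns at least δ/16 times the probability that the stage ends.

If $X_j(r)<0$, then $W_j(r)\ge\delta\rho(r)/4-2\rho_{j+1}$. She calls in the pot and uses the test if it is profitable, earning
$$\max\{W_j(r),0\}-\gamma\rho(r)\ \ge\ \frac{W_j(r)}8-\gamma\rho(r)\ \ge\ -\frac{\rho_{j+1}}4=-\frac{\gamma\rho_j}{2M}.$$
In game $J$ she switches to an equilibrium strategy after stage $J$, so later hands contribute a nonnegative loss.

**Comparing the games.** Until stage $J$ ends, play has the same distribution in game $J$ as in game $M$. In game $M$, let $S_j$ be the probability that stage $j$ ends within $T$ hands. Let $\tau_j$ be the expected number of those hands spent in stage $j$, and put $A_j=\gamma\rho_j\tau_j$. Let $R$ be the largest loss among the $M$ games, each averaged over the hidden bits. For every $J$,
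$$R\ \ge\ \frac\delta{16}\sum_{j\le J}S_j+A_J-\frac1{2M}\sum_{j\le J}A_j.\tag{S7}$$
Choosing $J$ to maximize $A_J$ shows that every $A_j\le2R$. Choosing $J=M$ then gives $R\ge\frac\delta{32}\sum_jS_j$.

Let $T\ge(16M/\delta)^{M+1}$, and suppose that $R\le\delta M/64$. Then
$$\sum_j\tau_j\le\frac{2MR}{\gamma\rho_M}\le\frac{M^2}{\rho_M}<\frac T2.$$
By Markov's inequality, all stages finish with probability greater than 1/2. Hence $\sum_jS_j>M/2$ and $R>\delta M/64$, a contradiction.

The condition on $T$ permits $M=\Theta(\ln T/\ln\ln T)$. The loss is therefore
$$\Omega\Big((\ln T/\ln\ln T)^{\,1-2/(d-1)}\Big).$$
Taking $2/(d-1)<\eta$ proves the first claim, and $d=4$ proves the second. ∎
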